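# Robustness to Incorrect Priors under Singular Measurement Noise: A Sharp Horizon Threshold for Setwise Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara and Yüksel proved that partially observed control is robust to weakly converging priors if the channel is continuous in total variation, and that for general channels even setwise convergence is not enough. We study how far their channel condition can be weakened for additive noise in $\mathbb R^d$, when the true prior has a density and the incorrect priors converge setwise. If all continuous dynamics are allowed, it cannot be weakened from two stages on. For smooth, uniformly nondegenerate dynamics the answer depends on the horizon $N$. If the noise has Fourier dimension $\alpha$, continuity of the optimal cost and robustness hold whenever $N(d-\alpha)<d$. If it has lower information dimension $\alpha$ and $N(d-\alpha)>d$, both fail for almost every time-varying linear dynamics. For every $\alpha\in(0,d)$ there is a noise law with both dimensions equal to $\alpha$, so the threshold is sharp. For linear dynamics we give a necessary and sufficient condition on the noise. For noise uniform on a sphere, $N<d$ and smooth costs, the worst-case regret of learning a bounded prior density on a cube from $n$ samples has exact order $n^{-(d-N)/(2d)}$. The negative results use a state with one unmeasured binary component.

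## 1. Introduction

### 1.1. Preliminaries

Consider a controlled process with state $X_t=(Z_t,\Theta)\in\mathbb R^d\times\mathbb S$, where $\mathbb S$ is a finite set, possibly a single point. The component $Z_t$ is measured in additive noise, and the constant mode $\Theta$ is not measured:

$$Z_{t+1}=f_t(Z_t,\Theta,U_t,V_t),\qquad Y_t=Z_t+W_t,\qquad t\ge0. \tag{1.1}$$

The initial state $X_0$ has law $P$, the *prior*. The $V_t$ take values in a Borel space, the $W_t$ have law $\mu$, and all these variables are independent. A policy $\gamma$ selects $U_t=\gamma_t(Y_{[0,t]})\in\mathbb U$ with $\gamma_t$ Borel, where $Y_{[0,t]}=(Y_0,\dots,Y_t)$. For a fixed $\beta\in(0,1)$ and a horizon $1\le N\le\infty$, put

$$J_N(P,\gamma)=E_P^\gamma\sum_{t<N}\beta^t c(X_t,U_t),\qquad J_N^*(P)=\inf_\gamma J_N(P,\gamma).$$

In every *system* below, $\mathbb U$ is a compact subset of a Euclidean space, $c$ is bounded and continuous, and each $f_t$ is Borel and continuous in $(z,u)$. With time adjoined to the state, this fits the model of Kara and Yüksel [9] under their Assumption 2.3, except for its condition on the channel. We use two subclasses. Let $m=\lfloor d/2\rfloor+1$.

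- A system is *regular* if the maps $z\mapsto f_t(z,\theta,u,v)$ are $C^m$ diffeomorphisms of $\mathbb R^d$ whose derivatives of orders $1,\dots,m$ are bounded and whose Jacobian determinants are bounded away from zero. For each $t$ these bounds must be uniform in $(z,\theta,u,v)$.
- A system is *linear* if $f_t=B_tz+b_t(\theta,u,v)$ with invertible *gains* $B_t$. We then write $A_0=I$ and $A_t=B_{t-1}\cdots B_0$.

Write $P_\theta=P(\cdot\times\{\theta\})$. We say that $P$ *has a density* if each $P_\theta$ is absolutely continuous. Setwise convergence means convergence on every Borel set. For instance, weakly convergent priors with uniformly bounded densities converge setwise, although they need not converge in total variation.

When $\mu$ has a density, the channel is continuous in total variation and the theory of [9] applies. We take up the three problems of [9] when $\mu$ has no density.

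**Problem P1: Continuity.** Call a system *setwise continuous* at horizon $N$ if $J_N^*(P_n)\to J_N^*(P)$ whenever $P$ has a density and $P_n\to P$ setwise. Which noise laws guarantee this?

**Problem P2: Robustness.** Call it *setwise robust* if, for the same sequences, $J_N(P,\gamma_n)\to J_N^*(P)$ whenever $\gamma_n$ is $\epsilon_n$-optimal for $P_n$ and $\epsilon_n\to0$. Which noise laws guarantee this, and how large is the mismatch loss?

**Problem P3: Learning.** How small can the loss be made from $n$ independent samples of $X_0$?

The answers involve two dimensions. Let $\hat\mu(\xi)=\int e^{-i\xi\cdot w}\mu(dw)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The *Fourier dimension* $\dim_F\mu$ is the supremum of those $\alpha\in[0,d)$ for which $|\hat\mu(\xi)|^2=O(\langle\xi\rangle^{-\alpha})$. The *lower information dimension* $\dim_I\mu$ is $\liminf_j H_j/j$, where $H_j$ is the entropy in bits of $\mu$ over the dyadic cubes of side $2^{-j}$. Our main result (Theorems 2.6, 2.9 and 3.1) is that, for finite $N$:

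- if $\dim_F\mu>d(1-1/N)$, every regular system is setwise continuous and setwise robust at horizon $N$;
- if $\dim_I\mu<d(1-1/N)$, then for almost every choice of gains there is a linear system with $|\mathbb S|=2$ that has neither property.

Thus one sensor can guarantee robustness for several stages and lose it at the next. Noise uniform on a sphere in $\mathbb R^d$, $d\ge2$, guarantees it for exactly $d-1$ stages. Some singular laws on $\mathbb R$ guarantee it for all regular systems at the infinite horizon.

The rest of this section reviews earlier work and proves two lemmas. Sections 2, 3 and 4 treat P1, P2 and P3, respectively. The appendix contains three technical proofs.

### 1.2. Literature review

Kara and Yüksel [9, Theorems 2.12 and 3.3] establish continuity and robustness under weak convergence for channels that are continuous in total variation. Building on Yüksel and Linder [20], they also give a single-stage counterexample under setwise convergence, using a channel with a noiseless component [9, Theorem 2.7 and Proposition 3.2]. Wu and Verdú [19] prove weak continuity of the minimum mean-square error for finite-variance noise with a bounded continuous density. The survey [10] and the recent comparison of robustness notions [1] retain total variation continuity in their positive results on weakly converging priors.

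Other work refines the bounds in terms of the total variation distance between priors [13, 17], perturbs the kernels [2], or proves the weak Feller property of the filter when the channel or the transition kernel is continuous in total variation [5, 8]. Rimon, Tamar and Adler [15] bound the regret of a learned prior by estimating a Hölder continuous density. In our setting neither kernel need be continuous in total variation, the priors need not converge in total variation, and their densities need not be smooth.

The closest result in analysis is Costé's theorem (see the notes to Chapter III of [4]). On a compact abelian group, convolution with $\mu$ takes weakly convergent sequences in $L^1$ to norm convergent ones exactly when $\hat\mu$ vanishes at infinity. The case $N=1$ of Theorem 2.4 is essentially that theorem, and we do not claim it as new. Ghoussoub and Talagrand [6] show that Fourier decay gives no such criterion for general kernels. We know of no earlier result on the dependence on the horizon.

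Several of our tools are borrowed. Energy estimates for intersections of translated measures, and averaging over linear maps, come from the work of Marstrand, Kaufman, Kahane and Mattila; see [12]. Lemma 2.8 uses the record argument of Pliss [14]. Example 2.1 adapts Salem's argument for Bernoulli convolutions [16]. The learning lower bound uses random signs as in Assouad's method [18].

### 1.3. Fourier norms and some supporting results

Constants $C$ may change from line to line. For a finite signed measure $\sigma$ on $\mathbb R^d$, let

$$\|\sigma\|_{-s}^2=\int|\hat\sigma(\xi)|^2\langle\xi\rangle^{-2s}\,d\xi .$$

For a measure on $\mathbb R^d\times\mathbb S$ we sum this quantity over the modes. Let $H^s$ be the usual $L^2$ Sobolev space. If $\varphi\in C_c^m$, then $\hat\varphi$ is integrable because $2m>d$. Fourier inversion gives

$$\Big|\int\varphi\,d\sigma\Big|\le C\|\varphi\|_{H^s}\|\sigma\|_{-s},\qquad 0\le s\le m. \tag{1.2}$$

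The first lemma describes the effect of one measurement on these norms. Suppose that $\sigma\ge0$ and that $\sigma*\mu$ has a density. Let $\sigma_y$ be the unnormalized posterior: the conditional law of $z$ given $z+w=y$ under $\sigma\otimes\mu$, multiplied by that density at $y$. For bounded Borel $\varphi$,

$$\iint\varphi(z,z+w)\,\sigma(dz)\mu(dw)=\iint\varphi(z,y)\,\sigma_y(dz)\,dy. \tag{1.3}$$

For a difference of two such measures, let $\sigma_y$ be the difference of their unnormalized posteriors.

**Lemma 1.1.** *For any such $\sigma$, positive or signed, and any $s\ge0$,*

$$\int\|\sigma_y\|_{-s}^2\,dy=(2\pi)^{-d}\int|\hat\sigma(\zeta)|^2\,\big(\langle\cdot\rangle^{-2s}*|\hat\mu|^2\big)(\zeta)\,d\zeta .$$

*Proof.* Fix $\xi$. By (1.3), the integrable function $y\mapsto\hat\sigma_y(\xi)$ has Fourier transform $\eta\mapsto\hat\sigma(\xi+\eta)\hat\mu(\eta)$. Plancherel's theorem gives the following identity in $[0,\infty]$:

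$$\int|\hat\sigma_y(\xi)|^2dy=(2\pi)^{-d}\int|\hat\sigma(\zeta)|^2|\hat\mu(\zeta-\xi)|^2d\zeta .$$

Multiply by $\langle\xi\rangle^{-2s}$ and integrate in $\xi$. $\square$

The second lemma turns a Fourier bound into uniform convergence.

**Lemma 1.2.** *Let $\mathcal G$ be a uniformly bounded family of Borel functions on $\mathbb R^d$. Suppose that there is a bounded Borel $\omega\ge0$, vanishing at infinity, such that*

$$\Big|\int Gq\,dz\Big|^2\le\int|\hat q|^2\omega\,d\xi \tag{1.4}$$

*for all $G\in\mathcal G$ and all bounded, compactly supported $q$. If finite positive measures $\sigma_n$ converge setwise to an absolutely continuous $\sigma$, then $\sup_{G\in\mathcal G}|\int G\,d(\sigma_n-\sigma)|\to0$.*

*Proof.* One Lebesgue null set carries the singular parts of all the $\sigma_n$, so their masses tend to zero. The densities $p_n$ of the remaining parts converge weakly in $L^1$ to the density $p$ of $\sigma$. By the Dunford–Pettis theorem they are uniformly integrable and tight. Given $\epsilon>0$, we can therefore choose $R$ so that $q_n=\min(p_n,R)1_{\{|z|\le R\}}$ satisfies $\|p_n-q_n\|_1\le\epsilon$ for all $n$.

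Every subsequence has a further subsequence along which $q_n\to q$ weak\* in $L^\infty$, and then $\|p-q\|_1\le\epsilon$. The functions $\hat q_n-\hat q$ are bounded in $L^2$ and in $L^\infty$, and tend to zero pointwise. Since $\omega$ vanishes at infinity, $\int|\hat q_n-\hat q|^2\omega\to0$. By (1.4), the upper limit of the supremum in the statement is at most $2\epsilon\sup_{G}\|G\|_\infty$. Let $\epsilon\to0$. $\square$

## 2. Continuity of the Optimal Cost under Setwise Convergence of Priors

Define

$$\Delta_N(P,P')=\sup_\gamma|J_N(P,\gamma)-J_N(P',\gamma)|.$$

Our positive results establish the property

$$\Delta_N(P_n,P)\to0\quad\text{whenever $P$ has a density and $P_n\to P$ setwise.} \tag{2.1}$$

It implies setwise continuity, because $|J_N^*(P_n)-J_N^*(P)|\le\Delta_N(P_n,P)$.

### 2.1. A counterexample for general dynamics

The negative results all use one estimation problem. A *test system* has $\mathbb S=\{-1,1\}$, $\mathbb U=[-1,1]$, $c=(\theta-u)^2$, and uncontrolled deterministic dynamics $Z_{t+1}=f_t(Z_t)$.

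Let $K=[0,1)^d$. For Borel $g:K\to[-1,1]$, let $P^g$ be the prior under which $Z_0$ is uniform on $K$ and $E[\Theta\mid Z_0]=g(Z_0)$. The joint law of $Z_0$ and the measurements does not depend on $g$. Put

$$M_t^g=E[g(Z_0)\mid Y_{[0,t]}].$$

**Lemma 2.1.** *In a test system, the policy $\gamma^g$ given by $U_t=M_t^g$ is optimal for $P^g$, and*

$$J_N^*(P^0)-J_N^*(P^g)=J_N(P^0,\gamma^g)-J_N^*(P^0)=\sum_{t<N}\beta^tE(M_t^g)^2. \tag{2.2}$$

*If $g_n\to0$ weakly in $L^2(K)$ and $\limsup_nE(M_t^{g_n})^2>0$, the system is not setwise continuous at any horizon $N>t$.*

*Proof.* Under $P^g$ we have $E[\Theta\mid Y_{[0,t]}]=M_t^g$, so the least stage cost is $1-E(M_t^g)^2$. Under $P^0$ the mode is a fair sign independent of the measurements, so the stage cost of any policy is $1+EU_t^2$. This proves (2.2). Finally, $P^g_\theta$ has density $(1+\theta g)/2$ on $K$, so $P^{g_n}\to P^0$ setwise. $\square$

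For the full class of dynamics in [9], the channel condition cannot be relaxed.

**Theorem 2.2.** *Let $2\le N\le\infty$. All systems are setwise continuous at horizon $N$ if and only if $\mu$ has a density. If it has none, there is a discontinuous test system in which $f_0$ has bounded derivatives of all orders.*

*Proof.* If $\mu$ has a density, the channel is continuous in total variation, since translation is continuous in $L^1$. Then [9, Lemma 2.11] gives (2.1).

Now let the singular part of $\mu$ have mass $b>0$. Let $e_j(z)\in\{0,1\}$, $j\ge1$, be the binary digits of the first coordinate of $z\in K$. Choose $\chi_j\in C_c^\infty(\mathbb R^d)$ equal to $e_j$ on $K$ outside a set of measure at most $2^{-j}b/16$. We choose vectors $a_j$ and Lipschitz functions $\psi_j$ inductively.

Let $\nu_j$ be the law of $W_1+\sum_{i<j}a_ie_i(Z_0)$. It is a finite mixture of translates of $\mu$, so it gives mass at least $b$ to a Lebesgue null set $\Omega_j$. By Fubini's theorem, $(\nu_j*\delta_a)(\Omega_j)=0$ for almost every $a$. Choose such an $a=a_j$ so small that

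$$|a_j|\,\|\chi_j\|_{C^j}\le2^{-j},\qquad |a_j|\operatorname{Lip}(\psi_i)\le 2^{-j}b/16\quad(i<j).$$

The signed measure $\nu_j*\delta_{a_j}-\nu_j$ has total variation norm at least $2b$. Hence there is a Lipschitz $\psi_j$ with $|\psi_j|\le1$ whose integral against it is at least $b$.

Set $f_0=\sum_ja_j\chi_j$, which converges in every $C^k$, and $g_j=2e_j-1$. The digits are independent fair bits, so $g_j\to0$ weakly and

$$E\Big[g_j(Z_0)\,\psi_j\Big(W_1+\sum_{i\le j}a_ie_i(Z_0)\Big)\Big]\ge b/2 .$$

Extending the sum to all $i$ changes the left side by at most $b/16$. Replacing the full sum by $f_0(Z_0)$ changes it by at most a further $b/8$. Thus $E|M_1^{g_j}|\ge E[g_j(Z_0)\psi_j(Y_1)]\ge b/4$, and Lemma 2.1 applies. $\square$

**Remark 1.** Under weak convergence, a singular part of mass $b$ already destroys continuity at one stage. Let $\Theta$ be a fair sign. Let $Z_0$ be uniform on $K\cap n^{-1}\mathbb Z^d$ when $\Theta=1$, and uniform on $K$ otherwise. These priors converge weakly to $P^0$. With probability at least $b/2$, the measurement falls in a Lebesgue null set that reveals $\Theta=1$. So the optimal costs are at most $1-b/2$, while $J_1^*(P^0)=1$. This is why we work with setwise convergence.

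The map $f_0$ above compresses most of $K$ into a very thin set. Regular systems cannot do this, and for them singular noise can be allowed.

### 2.2. Single-stage and linear setup

We begin with a reduction. A *truncated cost at time $t$* is a random variable

$$\tilde c(X_t,U_t)\,1\{|Y_j|\le R\text{ for all }j\le t\},$$

where $\tilde c$ is bounded and Borel, vanishes for $|z|>R$, and is smooth in $z$ with each derivative uniformly bounded. Let $G_{\gamma,\theta,v}(z)$ be its expectation under the policy $\gamma$ when $X_0=(z,\theta)$ and $(V_0,\dots,V_{t-1})=v$.

**Lemma 2.3.** *Suppose that for every $t<N$ and every truncated cost at time $t$, the family $\{G_{\gamma,\theta,v}\}$ satisfies the hypothesis of Lemma 1.2. Then (2.1) holds.*

*Proof.* By discounting, it suffices to treat the expected cost at one time $t$. The priors $P,P_1,P_2,\dots$ are tight. For each $r$, the supremum of $|f_j(z,\theta,u,V_j)|$ over $|z|\le r$, $\theta$ and $u$ is a finite random variable. By induction, the laws of $(Z_j,Y_j)_{j\le t}$ are tight, uniformly over these priors and all policies.

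Cut off $c$ in $z$, mollify it in $z$, and take $R$ large. This gives a truncated cost whose expectation is within $\epsilon$ of $Ec(X_t,U_t)$, uniformly over the priors and policies. Under $P$ that expectation is $\sum_\theta E\int G_{\gamma,\theta,V}\,dP_\theta$. Apply Lemma 1.2 for each $\theta$ and let $\epsilon\to0$. $\square$

For given gains, define $D_j=W_j-A_jW_0$ and

$$\Phi_k(\xi)=E\,\Big|E\big[e^{-i\xi\cdot W_0}\mid D_1,\dots,D_{k-1}\big]\Big|^2,\qquad k\ge1 .$$

In particular $\Phi_1=|\hat\mu|^2$.

**Theorem 2.4.** *Fix $\mu$, the gains, and $1\le N\le\infty$. The following are equivalent.*

*(i) $\Phi_k(\xi)\to0$ as $|\xi|\to\infty$, for every finite $k\le N$.*

*(ii) Every linear system with these gains satisfies (2.1).*

*(iii) The test system $Z_{t+1}=B_tZ_t$ is setwise continuous at horizon $N$.*

*Proof.* Write $D=(D_1,\dots,D_{k-1})$, and let $\mu_D$ be the conditional law of $W_0$ given $D$. Then $\Phi_k=E|\hat\mu_D|^2$.

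(i)$\Rightarrow$(ii). Fix a truncated cost at time $t=k-1$, and fix $\gamma,\theta,v$. There are Borel functions $a_j$, with $a_0=0$, such that $Z_j=A_jZ_0+a_j(Y_{[0,j-1]})$. Hence

$$Y_j=A_jY_0+D_j+a_j(Y_{[0,j-1]}).$$

So $Y_{[0,t]}$, $a_t$ and $U_t$ are Borel functions of $(Y_0,D)$. The truncated cost is therefore $\varphi(Z_0;Y_0,D)$, where $\varphi(\cdot\,;y,D)$ is either zero or of the form $z\mapsto\tilde c(A_tz+a,\theta,u)$. It vanishes for $|y|>R$, and its $H^m$ norm is bounded independently of $y,D,\gamma,\theta,v$. Now

$$\int G_{\gamma,\theta,v}\,q\,dz=E\iint\varphi(z;z+w,D)\,q(z)\,dz\,\mu_D(dw).$$

Apply (1.3) with noise law $\mu_D$, then (1.2), the Cauchy–Schwarz inequality and Lemma 1.1. This gives (1.4) with $\omega=C\,\langle\cdot\rangle^{-2m}*\Phi_k$. Since $\langle\cdot\rangle^{-2m}$ is integrable, $\omega$ is bounded and vanishes at infinity. Lemma 2.3 applies.

(ii)$\Rightarrow$(iii) is immediate.

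(iii)$\Rightarrow$(i). Suppose that $\Phi_k(\xi_n)\ge\delta>0$ with $|\xi_n|\to\infty$. The functions $g_n(z)=\cos(\xi_n\cdot z)$ tend weakly to zero. In the test system $D_j=Y_j-A_jY_0$ is observed, and $Z_0$ is independent of $(W_0,D)$. Therefore

$$E|M_{k-1}^{g_n}|\ge\Big|E\Big[g_n(Z_0)e^{-i\xi_n\cdot Y_0}\,\overline{\hat\mu_D(\xi_n)}\Big]\Big|=\big|E[g_n(Z_0)e^{-i\xi_n\cdot Z_0}]\big|\,\Phi_k(\xi_n).$$

The first factor on the right tends to $1/2$. By Lemma 2.1, (iii) fails. $\square$

**Example 2.1.** Let $d=1$ and $0<\lambda<1/2$. Let $\mu$ be the Cantor law of $\sum_{j\ge0}\pm\lambda^j$ with independent fair signs, and consider the integrators $Z_{t+1}=Z_t+b_t(\Theta,U_t,V_t)$. A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

If $1/\lambda$ is not a Pisot number, all these systems satisfy (2.1) for every $N\le\infty$. If it is one, the test system is discontinuous already at $N=1$. Thus $\lambda=2/9$ gives continuity at all horizons, and $\lambda=1/3$ guarantees it at none. The proof is in Appendix A.1. $\diamond$

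### 2.3. Multi-stage and infinite-horizon setup for regular systems

For nonlinear dynamics the later measurements cannot be reduced to the first. We instead follow the regularity of the unnormalized filter from stage to stage.

**Assumption 2.1.** For some $\alpha\in(0,d)$ we have $|\hat\mu(\xi)|^2\le C\langle\xi\rangle^{-\alpha}$.

Under this assumption, put

$$\kappa=d-\alpha,\qquad s_0=m,\qquad s_k=\frac{d-k\kappa}{2}\quad(k\ge1).$$

The key lemma says that each measurement after the first costs $\kappa/2$ derivatives. It requires no regularity of the feedback.

Let $F_j(z;y_{[0,j]})$, $j<k$, be Borel maps. Suppose that they are diffeomorphisms in $z$ and obey the bounds in the definition of a regular system, uniformly in the $y$ variables. Let $\varphi(z;y_{[0,k-1]})$ be bounded, Borel, and $C_c^m$ in $z$, with

$$[\varphi]^2:=\int_{\mathbb R^{dk}}\|\varphi(\cdot\,;y)\|_{H^m}^2\,dy<\infty .$$

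Run $Y_j=Z_j+W_j$, $Z_{j+1}=F_j(Z_j;Y_{[0,j]})$ from $Z_0=z$, and set $G(z)=E\varphi(Z_k;Y_{[0,k-1]})$.

**Lemma 2.5.** *Let Assumption 2.1 hold and let $k\kappa<d$. If $\sigma,\sigma'$ are finite positive measures with finite norm $\|\cdot\|_{-s_k}$, then*

$$\Big|\int G\,d(\sigma-\sigma')\Big|\le C\,[\varphi]\,\|\sigma-\sigma'\|_{-s_k}.$$

*The constant depends only on $d$, $k$, the constants in Assumption 2.1, and the bounds on the $F_j$.*

The proof is in Appendix A.2.

**Theorem 2.6.** *If $N<\infty$ and $\dim_F\mu>d(1-1/N)$, every regular system satisfies (2.1). If $\dim_F\mu=d$, this also holds for $N=\infty$.*

*Proof.* Fix $t<N$ and put $k=t+1$. In both cases Assumption 2.1 holds for some $\alpha$ with $k\kappa<d$. Fix a truncated cost at time $t$, and fix $\gamma,\theta,v$. Take

$$F_j(z;y_{[0,j]})=f_j\big(z,\theta,\gamma_j(y_{[0,j]}),v_j\big)\quad(j<t),\qquad F_t(z;y_{[0,t]})=z, \tag{2.3}$$

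and $\varphi(z;y)=\tilde c(z,\theta,\gamma_t(y))\,1\{\max_j|y_j|\le R\}$. Then $G=G_{\gamma,\theta,v}$, and $[\varphi]$ is bounded independently of $\gamma,\theta,v$.

Apply Lemma 2.5 to the positive and negative parts of $q$. This gives (1.4) with $\omega=C\langle\cdot\rangle^{-2s_k}$, which vanishes at infinity because $s_k>0$. Lemma 2.3 completes the proof. $\square$

**Example 2.2.** By the theorem of Ivašev-Musatov (see [11]), there is a singular probability measure on the circle with Fourier coefficients $O(|n|^{-1/2})$. Extend it periodically, multiply by a smooth nonnegative bump function, and normalize. The result is a singular law on $\mathbb R$ with $|\hat\mu(\xi)|^2=O(\langle\xi\rangle^{-1})$. Every regular system with this noise satisfies (2.1) at the infinite horizon. Yet almost every translate of $\mu$ is singular to $\mu$, so the channel is nowhere continuous in total variation. $\diamond$

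### 2.4. Discontinuity beyond the threshold

We now show that Theorem 2.6 is sharp. The reason is that, beyond the threshold, the measurements locate $Z_0$ up to a short list of very small cubes.

Consider a test system and a finite $N$. For $h$ the reciprocal of an integer, partition $K$ into cubes $K_i$ of side $h$ with corners $z_i$. Let $\iota$ be the index of the cube containing $Z_0$, and put

$$\pi_i=\Pr(\iota=i\mid Y_{[0,N-1]}),\qquad |\pi|=\Big(\sum_i\pi_i^2\Big)^{1/2}.$$

A *$(b,\Lambda)$-list* is a random set $L$ of indices, determined by $Y_{[0,N-1]}$, with $\Pr(\iota\in L)\ge b$ and $E|L|\le\Lambda$.

**Lemma 2.7.** *(i) If a $(b,\Lambda)$-list exists, then $E|\pi|\ge b^{3/2}\Lambda^{-1/2}$.*

*(ii) Suppose that, for fixed $b>0$ and $\Lambda<\infty$, such lists exist at infinitely many scales $h=2^{-j}$. Then the test system is not setwise continuous at horizon $N$ or at any longer horizon.*

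*Proof.* (i) The sum $\sum_{i\in L}\pi_i$ is at most $1$ and at most $|L|^{1/2}|\pi|$. It is therefore at most $|L|^{1/3}|\pi|^{2/3}$. Hölder's inequality gives $b\le\Lambda^{1/3}(E|\pi|)^{2/3}$.

(ii) At each of these scales let $g_j=\sum_i\varepsilon_i1_{K_i}$, with independent fair signs $\varepsilon_i$. Then $M_{N-1}^{g_j}=\sum_i\varepsilon_i\pi_i$. The average of $E(M_{N-1}^{g_j})^2$ over the signs is $E|\pi|^2\ge b^3/\Lambda$. These quantities are bounded by $1$, so the reverse Fatou lemma gives $\limsup_jE(M_{N-1}^{g_j})^2>0$ with positive probability.

The integral of $g_j$ over any fixed dyadic subcube of $K$ has second moment at most $2^{-jd}$, which is summable. Hence $g_j\to0$ weakly, almost surely. Fix signs with both properties and apply Lemma 2.1. $\square$

The next lemma finds scales at which a fixed part of $\mu$ is sparse inside every coarser cube. It is proved in Appendix A.3.

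**Lemma 2.8.** *Let $\dim_I\mu<a$. There are $b>0$ and infinitely many $j$ with the following property. Some union $\Omega$ of dyadic cubes of side $2^{-j}$ has $\mu(\Omega)\ge b$, and for $0\le l\le j$ every dyadic cube of side $2^{-l}$ contains at most $2^{a(j-l)}$ of them.*

**Theorem 2.9.** *Let $2\le N<\infty$ and $\dim_I\mu<d(1-1/N)$. For Lebesgue almost every $(B_0,\dots,B_{N-2})$, and whatever the later gains, the test system $Z_{t+1}=B_tZ_t$ is not setwise continuous at horizon $N$ or at any longer horizon.*

*Proof.* On invertible matrices, $(B_0,\dots,B_{N-2})\mapsto(A_1,\dots,A_{N-1})$ is a diffeomorphism. It therefore suffices to fix an integer $R\ge1$, draw all entries of $A_1,\dots,A_{N-1}$ independently and uniformly from $[-R,R]$, and prove the conclusion almost surely. Note that $\|A_t\|\le dR$.

Choose $a$ with $\dim_I\mu<a<d(1-1/N)$. Take $b$, $h=2^{-j}$ and $\Omega$ from Lemma 2.8. Let $\Omega'$ be the closed $d^{3/2}Rh$-neighborhood of $\Omega$, and define

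$$L_j=\{i:\ Y_t-A_tz_i\in\Omega'\text{ for all }t<N\}.$$

Since $Y_t-A_tz_i=W_t+A_t(Z_0-z_i)$, we have $\iota\in L_j$ whenever all the $W_t$ lie in $\Omega$. So $\Pr(\iota\in L_j\mid A)\ge b^N$ for every value $A$ of the matrices.

We bound the size of the list, with constants independent of $j$. By Lemma 2.8, for $h\le r\le2d^{3/2}R$,

$$\text{the part of $\Omega'$ in any ball of radius $r$ is covered by $C(r/h)^a$ balls of radius $h$.} \tag{2.4}$$

Condition on $Z_0$ and on the noises. Fix $i$ such that $x=Z_0-z_i$ satisfies $|x|>h$. For $t\ge1$, the vector $A_tx$ has independent coordinates, each with density at most $1/(2R|x|_\infty)$. So it has density at most $C|x|^{-d}$, and its length is at most $dR|x|$. By (2.4),

$$\Pr\nolimits_A(W_t+A_tx\in\Omega')\le C|x|^{-d}h^d(|x|/h)^a=C(h/|x|)^{d-a}.$$

These $N-1$ events are conditionally independent.

The points $Y_0-z_i$ are $h$-separated. By (2.4), at most $C2^{la}$ indices satisfy both $|Z_0-z_i|\le2^lh$ and $Y_0-z_i\in\Omega'$. Only $2^lh\le2\sqrt d$ is needed here. Summing over dyadic ranges of $|Z_0-z_i|$ gives

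$$E|L_j|\le C\sum_{l\ge0}2^{la}\,2^{-l(N-1)(d-a)},$$

where the expectation includes the matrices. The series converges because $Na<(N-1)d$.

By Fatou's lemma, $\liminf_jE[\,|L_j|\mid A]<\infty$ almost surely, along the scales of Lemma 2.8. Lemma 2.7(ii) now applies to almost every $A$. $\square$

By Example 2.1, "almost every" cannot be replaced by "every". For $\lambda=2/9$ the support of the noise has box dimension $\log2/\log4.5<1/2$. So almost every scalar gain is discontinuous at two stages, whereas the gain $1$ is continuous at all horizons.

**Example 2.3.** Fix $\alpha\in(0,d)$, and choose $H\in(0,1)$ with $\alpha H<1$. Take the natural measure on a self-similar Cantor set in $[0,1]$ of dimension $\alpha H$. Let $\mu$ be its image under an $\mathbb R^d$-valued fractional Brownian path of Hurst index $H$.

By Kahane's theorem [7, Chapter 18], almost surely $|\hat\mu(\xi)|^2=O(|\xi|^{-\alpha}\log|\xi|)$, so $\dim_F\mu\ge\alpha$. The path is Hölder continuous of every order below $H$. Hence the support of $\mu$ has upper box dimension at most $\alpha$, and $\dim_I\mu\le\alpha$. Both dimensions then equal $\alpha$, by the standard inequality $\dim_F\mu\le\dim_I\mu$.

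For this noise, every regular system is setwise continuous when $N<d/(d-\alpha)$. Almost every linear test system is discontinuous when $N>d/(d-\alpha)$. $\diamond$

**Example 2.4.** Let $d\ge2$ and let $\mu$ be uniform on the unit sphere. Assumption 2.1 holds with $\alpha=d-1$ (see [12]). So every regular system satisfies (2.1) for $N\le d-1$.

For $N=d$, take the test system $Z_{t+1}=Z_t$. The points $Y_0,\dots,Y_{d-1}$ are almost surely affinely independent, so the points equidistant from them form a line. At most two points of that line are at distance one from $Y_0$, and $Z_0$ is one of them. The cubes containing these points form a $(1,2)$-list at every scale. By Lemma 2.7, continuity fails for all $N\ge d$. In particular, the strict inequality in Theorem 2.6 is needed. $\diamond$

## 3. Robustness

### 3.1. Robustness under setwise convergence

If $\gamma'$ is $\epsilon$-optimal for $P'$, then $J_N(P,\gamma')\le J_N^*(P')+\epsilon+\Delta_N(P,P')$. As in [9], this gives

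$$0\le J_N(P,\gamma')-J_N^*(P)\le2\Delta_N(P,P')+\epsilon. \tag{3.1}$$

**Theorem 3.1.** *Every system satisfying (2.1) is setwise robust. Each test system shown in Section 2 not to be setwise continuous also fails to be setwise robust, even for exactly optimal policies. Consequently, Theorems 2.2, 2.4, 2.6 and 2.9 and Examples 2.1–2.4 hold for setwise robustness as well.*

*Proof.* The first assertion follows from (3.1). Each of these counterexamples was obtained from Lemma 2.1. By (2.2), the mismatch loss of $\gamma^{g_n}$ equals the gap between the optimal costs. $\square$

In these counterexamples the measurements have the same law under the true and the incorrect priors. So the loss does not come from a poor choice of actions on events that the incorrect prior excludes.

### 3.2. A mismatch bound below the threshold

For smooth costs, the total variation distance in the bounds of [9] can be replaced by a negative Sobolev norm whose order depends on the horizon.

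**Assumption 3.1.** The law $\mu$ has compact support and satisfies Assumption 2.1, and $N\kappa<d$. The system is regular. The cost $c$ is $C^m$ in $z$, with derivatives up to order $m$ bounded uniformly in $(z,\theta,u)$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Let $P,P'$ be priors supported in $\{|z|\le R\}\times\mathbb S$ with finite norm $\|\cdot\|_{-s_N}$. If $\gamma'$ is $\epsilon$-optimal for $P'$, then*

$$J_N(P,\gamma')-J_N^*(P)\le C\|P-P'\|_{-s_N}+\epsilon,\qquad s_N=\frac{d-N\kappa}2,$$

*where $C$ depends only on the system, $\mu$, $\alpha$, $N$ and $R$.*

*Proof.* Fix $t<N$ and $\gamma,\theta,v$, and use the maps (2.3). Define a nominal path by $\bar z_0=0$ and $\bar z_{j+1}=F_j(\bar z_j;y_{[0,j]})$. Then $\bar z_j$ depends only on $y_{[0,j-1]}$.

The maps $F_j$ are uniformly Lipschitz in $z$, and $Z_0$ and the $W_j$ are bounded. So there is $R_1$, independent of $\gamma,\theta,v$, such that almost surely $Z_j$ and $Y_j$ lie within $R_1$ of $\bar z_j(Y_{[0,j-1]})$ for all $j\le t$. Choose $\chi\in C_c^\infty$ equal to one on the ball of radius $R_1$. The cost at time $t$ is then almost surely $\varphi(Z_t;Y_{[0,t]})$, where

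$$\varphi(z;y)=c(z,\theta,\gamma_t(y))\,\chi(z-\bar z_t)\prod_{j\le t}1\{|y_j-\bar z_j|\le R_1\}.$$

Integrating successively in $y_t,\dots,y_0$ shows that $[\varphi]\le C$, uniformly in $\gamma,\theta,v$. Apply Lemma 2.5 to $P_\theta$ and $P'_\theta$, and use $s_{t+1}\ge s_N$. Averaging over $v$ and summing over $\theta$ and $t$ gives $\Delta_N(P,P')\le C\|P-P'\|_{-s_N}$. Conclude by (3.1). $\square$

## 4. Implications for Learning the Prior from Samples

Fix $M\ge1$. Let $\mathcal P$ be the set of priors on $K\times\mathbb S$ under which $Z_0$ has a density bounded by $M$. A *learning rule* knows the system and $\mu$. It receives $n$ independent samples from an unknown $P\in\mathcal P$ and returns, possibly at random, a policy $\gamma_n$ for a new run. Its worst-case regret is

$$\sup_{P\in\mathcal P}\ E\big[J_N(P,\gamma_n)-J_N^*(P)\big].$$

Bounded densities cannot be estimated uniformly in total variation [3, Chapter 4], so total variation bounds give no rate here. Below the threshold there is nevertheless a polynomial rate. It is attained by a separated design, which first estimates the prior and then optimizes for the estimate.

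**Theorem 4.1.** *Let Assumption 3.1 hold.*

*(i) There is an estimator $P_n\in\mathcal P$ such that using any $n^{-1}$-optimal policy for $P_n$ has worst-case regret at most*

$$Cn^{-(d-N\kappa)/(2d)}.$$

*(ii) Suppose also that, for some $\bar\alpha\in[\alpha,d]$ and all $h\le1$, the support of $\mu$ meets at most $C_0h^{-\bar\alpha}$ cubes of the grid of side $h$. Put $\bar\kappa=d-\bar\alpha$. For the system $Z_{t+1}=Z_t$, $\mathbb S=\{-1,1\}$, $\mathbb U=[-1,1]$, $c=1-\theta u$, every learning rule has worst-case regret at least*

$$C^{-1}n^{-(d-N\bar\kappa)/(2d)}\qquad\text{for all }n\ge1 .$$

*Proof.* (i) Let $s=s_N$ and $T=n^{1/d}$. Let $\|\cdot\|_{-s,T}$ be the seminorm obtained from $\|\cdot\|_{-s}$ by integrating only over $|\xi|\le T$. Since $2s<d$, the empirical measure $\widetilde P_n$ satisfies

$$E\|\widetilde P_n-P\|_{-s,T}^2\le\frac1n\int_{|\xi|\le T}\langle\xi\rangle^{-2s}d\xi\le Cn^{-2s/d}.$$

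Fix a sequence that is dense in $\mathcal P$ in total variation. Let $P_n$ be its first element whose distance from $\widetilde P_n$ in this seminorm is within $1/n$ of the infimum over $\mathcal P$. Then

$$\|P_n-P\|_{-s,T}\le2\|\widetilde P_n-P\|_{-s,T}+1/n.$$

Densities in $\mathcal P$ are bounded in $L^2$, so the frequencies $|\xi|>T$ contribute at most $CT^{-2s}$ to $\|P_n-P\|_{-s}^2$. Hence $E\|P_n-P\|_{-s}\le Cn^{-s/d}$, and Theorem 3.2 applies.

(ii) Take $h=1/\lceil(12n)^{1/d}\rceil$ and use the notation of Section 2.4. We first construct a list.

Let $\Omega$ be the union of the grid cubes of $\mu$-mass at least $h^{\bar\alpha}/(2C_0)$. Then $\mu(\Omega)\ge1/2$. Let $\Omega'$ be its closed $\sqrt d\,h$-neighborhood, and put $L=\{i:Y_t-z_i\in\Omega'\text{ for all }t<N\}$. We have

$$\Pr(\iota\in L)\ge2^{-N},\qquad E|L|=\sum_iE\,\mu(\Omega'+z_i-Z_0)^N\le h^{-d}\int\mu(\Omega'+x)^N\,dx .$$

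Let $k_h$ be the uniform probability density on the closed ball of radius $2\sqrt d\,h$ about the origin. A ball of this radius centered in $\Omega'$ contains a cube of $\Omega$. Therefore $1_{\Omega'}\le Ch^{\bar\kappa}\,\mu*k_h$. With $\varrho$ the law of $W_0-W_1$, it follows that

$$\mu(\Omega'+x)\le Ch^{\bar\kappa}(\varrho*k_h)(x).$$

The $L^N$ norm of $\varrho*k_h$ is bounded uniformly in $h$. For $N=1$ it equals one. For $N\ge2$, the Hausdorff–Young inequality bounds it by a constant times the $L^{N/(N-1)}$ norm of $|\hat\mu|^2$. This is finite because $N\kappa<d$ means $\alpha N/(N-1)>d$. So $E|L|\le Ch^{N\bar\kappa-d}$, and Lemma 2.7(i) gives

$$E|\pi|\ge C^{-1}h^{(d-N\bar\kappa)/2}. \tag{4.1}$$

Now draw independent fair signs $\varepsilon_i$, and let the true prior be $P^g\in\mathcal P$ with $g=\sum_i\varepsilon_i1_{K_i}$. The regret at stage $t$ is $\beta^t\big(E|M_t^g|-E[U_tM_t^g]\big)\ge0$. We keep only the last stage, where $M_{N-1}^g=\sum_i\varepsilon_i\pi_i$, and average over the signs. Khintchine's inequality gives

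$$E\Big|\sum_i\varepsilon_i\pi_i\Big|\ge \frac{E|\pi|}{\sqrt3}.$$

Let $O$ be the set of indices of the cubes visited by the training sample. The signs outside $O$ have mean zero given the sample, the learner's randomization and the new measurements. Also $O$, the signs and the new measurements are independent, and $\Pr(i\in O)\le nh^d\le1/12$. Applying the Cauchy–Schwarz inequality conditionally on the new measurements,

$$E\Big[U_{N-1}\sum_i\varepsilon_i\pi_i\Big]\le E\Big|\sum_{i\in O}\varepsilon_i\pi_i\Big|\le\frac{E|\pi|}{\sqrt{12}} .$$

Hence the worst-case regret is at least

$$\beta^{N-1}E|\pi|/\sqrt{12}. \tag{4.2}$$

Together with (4.1), this proves (ii). $\square$

**Example 4.1.** For noise uniform on the sphere, $\kappa=\bar\kappa=1$. For $N<d$, the best rate that holds for all regular systems with smooth costs is therefore exactly

$$n^{-(d-N)/(2d)}.$$

In $\mathbb R^3$ it is $n^{-1/3}$ for one stage and $n^{-1/6}$ for two. The proof of (4.2) did not use $N\kappa<d$. For finite $N\ge d$, the lists of Example 2.4 then show that, for the system in (ii), the worst-case regret of every rule stays bounded away from zero.

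For the noise of Example 2.3 and $N<d/(d-\alpha)$, the two bounds match up to factors $n^{\epsilon}$, for every $\epsilon>0$. The optimal exponent is $\frac12\big(1-N(d-\alpha)/d\big)$. $\diamond$

## 5. Conclusion

For additive noise, total variation continuity of the channel cannot be relaxed over the full class of multi-stage systems in [9], even under setwise convergence to a prior with a density. For regular systems it can be replaced, under that convergence, by Fourier decay of the noise. The decay guarantees robustness for a number of stages that is sharp in terms of the decay exponent. For the spherical and fractional Brownian examples, the same quantity gives the optimal exponent for learning the prior.

Theorem 2.4 decides every noise law for linear systems. For the class of all regular systems, we do not have a general criterion when $\dim_F\mu\le d(1-1/N)\le\dim_I\mu$.

## Appendix A. Technical Proofs

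### A.1. Proof for Example 2.1

Put $q=1/\lambda>2$. We use two classical results, both in [16, Chapters I and IV].

- (Erdős) If $q$ is a Pisot number, then $\hat\mu(\xi)=\prod_{j\ge0}\cos(\xi\lambda^j)$ does not tend to zero at infinity.
- (Pisot) If $\sum_{i\ge0}\sin^2(\pi\tau q^i)<\infty$ for some $\tau\ge1$, then $q$ is a Pisot number.

The first result and Theorem 2.4 settle the Pisot case. Suppose that $q$ is not a Pisot number, and fix $k$.

Write $W_t=\sum_j\varepsilon_{t,j}\lambda^j$. Let $\mathcal F$ be generated by the differences $\varepsilon_{t,j}-\varepsilon_{0,j}$, for $t<k$ and $j\ge0$. Each $D_t=W_t-W_0$ is $\mathcal F$-measurable. Call $j$ *free* if $\varepsilon_{0,j}=\dots=\varepsilon_{k-1,j}$. The indices are free independently, each with probability $2^{1-k}$. Given $\mathcal F$, the signs $\varepsilon_{0,j}$ at free indices are independent and fair, and the others are known. By Jensen's inequality,

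$$\Phi_k(\xi)\le E\prod_{j\text{ free}}\cos^2(\xi\lambda^j)=\prod_{j\ge0}\big(1-2^{1-k}\sin^2(\xi\lambda^j)\big)\le\exp\Big(-2^{1-k}\sum_{j\ge0}\sin^2(\xi\lambda^j)\Big).$$

It remains to show that the last sum tends to infinity with $|\xi|$. Otherwise it is at most some $C$ along a sequence $\xi_n\to+\infty$. Write $\xi_n=\pi\tau_nq^{m_n}$ with $\tau_n\in[1,q)$ and integers $m_n\to\infty$, and pass to a subsequence with $\tau_n\to\tau$. Then $\sum_{i=0}^{m_n}\sin^2(\pi\tau_nq^i)\le C$. Fatou's lemma gives $\sum_{i\ge0}\sin^2(\pi\tau q^i)\le C$, contradicting Pisot's theorem. So condition (i) of Theorem 2.4 holds for every $k$. $\square$

### A.2. Proof of Lemma 2.5

*Measurement update.* For $0<\alpha<d$ we have

$$\big(\langle\cdot\rangle^{-a}*\langle\cdot\rangle^{-\alpha}\big)(\zeta)\le
\begin{cases}C\langle\zeta\rangle^{-\alpha},&a>d,\\[2pt] C\langle\zeta\rangle^{-(a-\kappa)},&\kappa<a<d.\end{cases}$$

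To see this, split the integral in $\xi$ into the regions $|\xi|\le|\zeta|/2$, $|\xi-\zeta|\le|\zeta|/2$, and the rest. The last two contribute $O(\langle\zeta\rangle^{d-a-\alpha})$. The first contributes $O(\langle\zeta\rangle^{-\alpha})$ if $a>d$, and $O(\langle\zeta\rangle^{d-a-\alpha})$ if $a<d$.

Take $a=2s_{k-1}$. For $k=1$ the first case applies, and $\alpha=2s_1$. For $k\ge2$ the second applies because $k\kappa<d$, and $a-\kappa=2s_k$. Thus Lemma 1.1 gives

$$\int\|\nu_y\|_{-s_{k-1}}^2\,dy\le C\|\nu\|_{-s_k}^2 \tag{A.1}$$

for every measure $\nu$ to which that lemma applies.

*Time update.* Let $F$ be one of the given diffeomorphisms. By the chain rule and a change of variables, $\psi\mapsto\psi\circ F$ is bounded on $L^2$ and on $H^m$. By interpolation it is bounded on $H^s$ for $0\le s\le m$. Apply (1.2) to $\psi\circ F$ with $\psi\in C_c^\infty$, and take the supremum over $\|\psi\|_{H^s}\le1$. The image measure $F_\#\nu$ then satisfies

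$$\|F_\#\nu\|_{-s}\le C\|\nu\|_{-s},\qquad0\le s\le m. \tag{A.2}$$

*Induction.* For $k=0$ we have $G=\varphi$ and $[\varphi]=\|\varphi\|_{H^m}$, so the assertion is (1.2). Let $k\ge1$.

Since $2s_k\le\alpha$, we have $\int|\hat\sigma|^2|\hat\mu|^2\le C\|\sigma\|_{-s_k}^2<\infty$. Hence $\sigma*\mu$ has a density, and so does $\sigma'*\mu$. Therefore (A.1) applies to $\sigma$, $\sigma'$ and $\sigma-\sigma'$. In particular, for almost every $y$ the positive measures $\sigma_y$ and $\sigma'_y$ have finite norm $\|\cdot\|_{-s_{k-1}}$. By (A.2), so do their images under $F_0(\cdot\,;y)$.

Freeze the first measurement at $y$ in $F_1,\dots,F_{k-1}$ and in $\varphi$. This gives a problem with $k-1$ measurements and the same bounds. Denote its terminal function by $\varphi^y$ and its expectation function by $G^y$. Then

$$G(z)=\int G^{z+w}\big(F_0(z;z+w)\big)\,\mu(dw),\qquad\int[\varphi^y]^2dy=[\varphi]^2 .$$

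The function $(z,y)\mapsto G^y(F_0(z;y))$ is bounded and Borel. Using (1.3), the induction hypothesis and (A.2),

$$\Big|\int G\,d(\sigma-\sigma')\Big|\le\int\Big|\int G^y\,d\big(F_0(\cdot\,;y)_\#(\sigma_y-\sigma_y')\big)\Big|\,dy\le C\int[\varphi^y]\,\|\sigma_y-\sigma'_y\|_{-s_{k-1}}\,dy .$$

By the Cauchy–Schwarz inequality and (A.1), the right side is at most $C[\varphi]\,\|\sigma-\sigma'\|_{-s_k}$. $\square$

### A.3. Proof of Lemma 2.8

Choose $\dim_I\mu<a_1<a_2<a$. Let $W$ have law $\mu$, and let $Q_j$ be the dyadic cube of side $2^{-j}$ containing $W$. Put $I_j=-\log_2\mu(Q_j)$. The sequence $I_j$ is nonnegative and nondecreasing, and $EI_j=H_j$.

For infinitely many $n$ we have $EI_n\le a_1n$. For these $n$, Markov's inequality shows that the event $\{I_n\le a_2n\}$ has probability at least $1-a_1/a_2$.

Let $S_j=aj-I_j+I_0$, and call $j\ge1$ a *record* if $S_j\ge S_l$ for all $l\le j$. We have $S_0=0$, and the increments of $S$ are at most $a$. The running maximum of $S$ therefore grows only at records, and by at most $a$ each time.

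On the event above, $S_n\ge(a-a_2)n$. So there are at least $2\delta n$ records up to time $n$, where $\delta=(a-a_2)/(2a)$. At least $\delta n$ of them exceed $\delta n$. By averaging, some deterministic $j\in(\delta n,n]$ is a record with probability at least $b=\delta(1-a_1/a_2)$. Letting $n$ grow gives infinitely many such $j$.

Whether $j$ is a record depends only on $Q_j$. Let $\Omega$ be the union of the cubes of positive mass for which it is. Then $\mu(\Omega)\ge b$. The record condition says that

$$\mu(Q_j)\ge2^{-a(j-l)}\mu(Q_l),\qquad0\le l\le j .$$

Hence a dyadic cube of side $2^{-l}$ contains at most $2^{a(j-l)}$ cubes of $\Omega$. $\square$
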